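# On the Complexity of Descent Methods for the Symmetric Quadratic Eigenvalue Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the co-regular and strict co-hyperbolic conditions, the symmetric Quadratic Eigenvalue Complementarity Problem (QEiCP) can be solved by finding a stationary point of a nonlinear program (NLP) on the simplex. When the leading matrix is $-I$, a Quadratic Fractional Program (QFP) is also available. We study how fast a feasible descent method can be on these programs if its directions and stepsizes are arbitrary.

We construct problems of order $2m+3$ with exactly one positive eigenvalue. On these problems, every such method for NLP needs at least $2^{m-2}$ iterations when started at the best vertex of the simplex. The same holds for QFP if the auxiliary vector starts in the unit ball. With order $O(m^3)$, the bound also holds from the barycenter.

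We also prove upper bounds for NLP. Up to factors polynomial in the order and in the smoothness constants, the shortest descent sequence to an $\epsilon$-stationary point has $\epsilon^{-1}$ steps in the worst case. Under a sufficient decrease condition, which the safeguarded Spectral Projected-Gradient (SPG) algorithm satisfies, the answer is $\epsilon^{-2}$. Both lower bounds are attained in order $O(\log(1/\epsilon))$.

**Keywords:** Eigenvalue Problems, Complementarity Problems, Descent Methods, Lower Bounds.

**AMS Subject Classification:** 90C33, 90C26, 90C20, 90C60

## 1. Introduction

Let $A,B,C\in\mathbb R^{n\times n}$ be symmetric and let $Q(\lambda)=\lambda^2A+\lambda B+C$. Let $e$ be the vector of ones and $\Omega=\{x\ge 0: e^Tx=1\}$. The symmetric *Quadratic Eigenvalue Complementarity Problem* [7, 13] asks for an eigenvalue $\lambda\in\mathbb R$ and an eigenvector $x$ satisfying

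$$\textbf{QEiCP:}\qquad x\in\Omega,\qquad w=Q(\lambda)x\ge0,\qquad x^Tw=0 .$$

A matrix is Strictly Copositive (SC) if its quadratic form is positive on $\Omega$, and PD stands for positive definite. We assume throughout that $-A\in SC$ (co-regularity) and that

$$(x^TBx)^2-4(x^TAx)(x^TCx)>0\qquad\text{for all }x\in\Omega \tag{1}$$

(strict co-hyperbolicity). Condition (1) is automatic if $C\in SC$. The equation $x^TQ(\mu)x=0$ then has two roots $\bar\lambda(x)<\lambda(x)$. Fernandes, Júdice, Fukushima and Iusem [7] proved that every stationary point of

$$\textbf{NLP:}\qquad\text{Minimize }\lambda(x)\quad\text{subject to }x\in\Omega$$

gives a solution of the QEiCP. For $A=-I$ and $C\in SC$ they proved the same for

$$\textbf{QFP:}\qquad\text{Maximize }f(x,y)=\frac{-x^TBx+2x^Ty}{x^TCx+y^Ty}\quad\text{subject to }x\in\Omega,\ y\ge0 .$$

They solved both programs by the SPG algorithm [2, 11], starting from the barycenter $e/n$ or from a vertex $e^i$ with largest $|b_{ii}|$. Accelerated descent methods have been proposed since [12]. It is natural to ask how much can be gained from better directions and better line-searches.

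Some lower bounds are known for related problems. Finding a stationary point of a quadratic function is CLS-complete on a box [6] and on the simplex [8]. This hardness is conditional, and it does not bound the number of iterations when directions may be expensive to compute. Steepest descent may need nearly $\epsilon^{-2}$ iterations on smooth functions built by interpolation [3]. For the active-set method with any pivot rule, Disser and Mosis [4] obtained superpolynomial bounds on the hypercube, using polynomials of superlogarithmic degree. Bach, Disser, Huiberts and Mosis [1] obtained an exponential bound for convex quadratic maximization on a specially built polytope, where that method follows edges. The closest result for arbitrary directions is due to Jarre [10]. He showed that polygonal descent paths for Nesterov's Chebyshev–Rosenbrock function, an unconstrained quartic, need exponentially many segments.

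In this paper we prove an unconditional exponential bound for all feasible descent methods on NLP and QFP, from an explicit set of initial points (Theorem 4.3). The method may even know the solution in advance. We then show that for NLP the growth $2^{\Theta(n)}$ and the exponents of $\epsilon$ in our bounds cannot be improved (Theorem 5.3). As a by-product, the degree in the hypercube result of [4] is reduced to two, and the bound is extended to arbitrary descent directions (Corollary 3.3).

Two ingredients of the construction are borrowed. The chain of maps $b\mapsto2|b|-1$ comes from Nesterov's nonsmooth Chebyshev–Rosenbrock function, which has exponentially many Clarke stationary points [9]. The quadratic term that represents an absolute value is a variant of the gates of [6]. We combine them on the simplex so that the weights are polynomially bounded and only one stationary point remains.

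Section 2 describes descent steps. Section 3 studies an auxiliary quadratic program. The lower and upper bounds are proved in Sections 4 and 5, and Section 6 concludes.

## 2. Descent Steps for the Nonlinear Programs

We write either program as the minimization of $h$ on $X$. Thus $h=\lambda$ and $X=\Omega$ for NLP, while $h=-f$ and $X=\Omega\times\mathbb R^n_+$ for QFP. Norms are Euclidean, $P_X$ is the projection on $X$, and $N_X(z)$ is the normal cone at $z$. A point $z\in X$ is *$\epsilon$-stationary* if

$$\|P_X(z-\nabla h(z))-z\|\le\epsilon .$$

Since $P_X$ is nonexpansive, this holds whenever $\operatorname{dist}(0,\nabla h(z)+N_X(z))\le\epsilon$.

A move from $z\in X$ to $z'\in X$ is a *descent step* if

$$\nabla h(z)^T(z'-z)\le0\qquad\text{and}\qquad h(z')\le h(z).$$

A *descent sequence* $z_0,z_1,\dots$ consists of descent steps. Every monotone feasible descent method generates one, whatever its directions and its line-search. The sequence has *sufficient decrease* $\gamma>0$ if

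$$h(z_j)-h(z_{j+1})\ge\gamma\|z_{j+1}-z_j\|^2\qquad\text{for all }j. \tag{2}$$

Let $D(x)$ be the square root of the left side of (1). Implicit differentiation gives

$$\nabla\lambda(x)=\frac{2\,Q(\lambda(x))x}{D(x)},\qquad D(x)=-x^TQ'(\lambda(x))x . \tag{3}$$

For a general objective, a descent step can jump over a hill. For these two programs it cannot.

**LEMMA 2.1** *(i) Let $x,x'\in\Omega$, $\mu=\lambda(x)$ and $\langle u,v\rangle=u^TQ(\mu)v$. The move from $x$ to $x'$ is a descent step for NLP if and only if $\langle x,x'\rangle\le0$ and $\langle x',x'\rangle\le0$.*

*(ii) For both programs, if the move from $z$ to $z'$ is a descent step, then $h\le h(z)$ on the segment $[z,z']$.*

*Proof* We have $\langle x,x\rangle=0$, so by (3) the number $\nabla\lambda(x)^T(x'-x)$ has the sign of $\langle x,x'\rangle$. For $u\in\Omega$, the inequality $\langle u,u\rangle\le0$ holds if and only if $\lambda(u)\le\mu$ or $\bar\lambda(u)\ge\mu$. Hence a descent step satisfies the two inequalities in (i).

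Conversely, these inequalities give, for $u=(1-\theta)x+\theta x'$ and $\theta\in[0,1]$,

$$\langle u,u\rangle=2\theta(1-\theta)\langle x,x'\rangle+\theta^2\langle x',x'\rangle\le0 .$$

So the segment is covered by the disjoint closed sets $\{\lambda\le\mu\}$ and $\{\bar\lambda\ge\mu\}$. It is connected and meets the first set, so it lies in that set. This proves (i), and (ii) for NLP.

For QFP, apply the same computation to the quadratic form given by $f(z)$ times the denominator of $f$, minus the numerator. This form vanishes at $z$, its gradient there is a positive multiple of $\nabla h(z)$, and on $X$ it is nonpositive exactly where $f\ge f(z)$. ∎

## 3. A Quadratic Program with a Long Valley

Fix $m\ge2$ and $n\ge2m+3$, and put $N=m+3$ and $\omega=200N$. For $x\in\Omega$ and $k=1,\dots,m$, define

$$t=Nx_1,\quad p_k=Nx_{2k},\quad q_k=Nx_{2k+1},\quad H=x_{2m+3}+\dots+x_n,\quad g=1-H .$$

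The remaining coordinate $x_{2m+2}$ is a slack variable. Let

$$s_k=p_k+q_k,\qquad a_1=t-g,\qquad a_k=2s_{k-1}-g\ \ (k\ge2),\qquad r_k=p_k-q_k-a_k ,$$

and put $r_{m+1}=0$ and $\rho=2+H-t$. We consider the minimization on $\Omega$ of

$$F(x)=\omega^2\sum_{k=1}^m\left(r_k^2+2p_kq_k\right)+2\omega Ht+\rho^2 . \tag{4}$$

Replacing the constant $1$ by $e^Tx$ in $g$ and $\rho$ shows that $F(x)=x^TMx$ on $\Omega$, where $M$ is a symmetric integer matrix with entries $O(m^4)$. On $\Omega$, the vector $2Mx$ differs from the gradient of (4) by a multiple of $e$.

All terms of (4) are nonnegative on $\Omega$. They vanish simultaneously at exactly one point $x^*$, given by $H=0$, $t=2$, $p_k=1$ and $q_k=0$. The partial derivatives are

$$\begin{aligned}
\partial_tF&=2(\omega H-\rho-\omega^2r_1), &\quad \partial_{p_k}F&=2\omega^2(p_k-a_k-2r_{k+1}),\\
\partial_HF&=2\Big(\omega t+\rho-\omega^2\sum_kr_k\Big), & \partial_{q_k}F&=2\omega^2(q_k+a_k-2r_{k+1}).
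\end{aligned}\tag{5}$$

### 3.1. Stationary Points

Let $\chi(x)=\operatorname{dist}(0,2Mx+N_\Omega(x))$.

**THEOREM 3.1** *For every $x\in\Omega$,*

$$\min\{F(x),1\}\le4^m\chi(x)^2 .$$

*In particular, $x^*$ is the only stationary point of $F$ on $\Omega$.*

*Proof* Write $\chi=\chi(x)$. We may assume that $2^m\chi<1$. There are a vector $u$ with $\|u\|=\chi$ and a number $\beta$ such that $\partial F/\partial x_i+u_i+\beta\ge0$ for all $i$, with equality if $x_i>0$. Put

$$\alpha_i=\frac{u_i+\beta}{2N\omega^2},\qquad\zeta=\alpha_{2m+2},\qquad\nu=\frac{\chi}{N\omega^2}.$$

Then $|\alpha_i-\zeta|\le\nu$ for all $i$. Since (4) does not involve $x_{2m+2}$, we have $\zeta\ge0$, and $\zeta=0$ if $x_{2m+2}>0$. With $c^+=\max\{c,0\}$, the formulas (5) give

$$p_k=(a_k+2r_{k+1}-\alpha_{2k})^+,\qquad q_k=(-a_k+2r_{k+1}-\alpha_{2k+1})^+, \tag{6}$$

$$\omega H-\rho+\omega^2(\alpha_1-r_1)\ge0,\quad\text{with equality if }t>0. \tag{7}$$

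Since $\omega t+\rho\ge2$ and $\alpha_i\ge-\nu$, they also give

$$H>0\ \Rightarrow\ 2\le\omega^2\sum_kr_k+\chi . \tag{8}$$

If $g=0$, then $H=1$ and all $r_k$ vanish, which contradicts (8). So $g>0$.

*Step 1: $\zeta\le\nu$.* Suppose that $\zeta>\nu$, so that all $\alpha_i$ are nonnegative. We first show that

$$a_k>g\ \Rightarrow\ r_k\le0 . \tag{9}$$

Otherwise, take the largest $k$ with $a_k>g$ and $r_k>0$. Then $p_k=a_k+q_k+r_k>a_k>0$, and (6) gives $r_{k+1}>0$. Hence $k<m$ and $a_{k+1}\ge2p_k-g>g$, contrary to the choice of $k$.

If $t>2g$, then $r_1\le0$ by (9), and $\rho<3H$. The left side of (7) is then positive although $t>0$, which is impossible. So $t\le2g$, that is, $|a_1|\le g$.

Next suppose that $|a_k|\le g$ and $s_k>g$. Then $r_{k+1}\le0$, by (9) if $k<m$ and by definition if $k=m$. Now (6) gives $s_k\le|a_k|\le g$, a contradiction. By induction,

$$|a_k|\le g\quad\text{and}\quad s_k\le g\qquad\text{for all }k. \tag{10}$$

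Therefore $x_{2m+2}=g-(t+\sum_ks_k)/N\ge g/N>0$. This forces $\zeta=0$, a contradiction.

*Step 2: the residuals.* By Step 1, $|\alpha_i|\le2\nu$ for all $i$. For real $a,c,c'$, the number $(a+c)^+-(-a+c')^+-a$ lies between $c$ and $-c'$, as the four sign cases show. Let $R_k=2\nu(2^{m-k+1}-1)$, so that $R_k=2R_{k+1}+2\nu$. Backward induction in (6) gives $|r_k|\le R_k$. If $p_kq_k>0$, then (6) also gives $p_k+q_k\le2R_k$. Consequently

$$r_k^2+2p_kq_k\le3R_k^2,\qquad\omega^2\sum_kR_k\le\frac{2^{m+2}\chi}{N}\le2^m\chi . \tag{11}$$

*Step 3: the value.* By (8) and (11), $H=0$. Moreover,

$$\omega^2|\alpha_1-r_1|\le2^{m+1}\omega^2\nu\le2^{m-1}\chi<\tfrac12 .$$

So (7) gives $\rho<\frac12$, and hence $t>0$. Equality then holds in (7), and $|\rho|\le2^{m-1}\chi$. Together with (11), this yields $F(x)\le(3/\omega^2+1/4)\,4^m\chi^2\le4^m\chi^2$. ∎

### 3.2. Paths in a Level Set

**THEOREM 3.2** *Every polygonal path in $\{x\in\Omega:F(x)\le16\}$ that joins a point with $t\le\frac12$ to a point with $t\ge\frac32$ has at least $2^{m-2}$ segments and length at least $2^m/(24N^2)$.*

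*Proof* Passing to a subpath, we may assume that $t$ goes from $\frac12$ to $\frac32$ and never falls below $\frac12$. Then (4) gives $H\le16/\omega$ on the path. By the Cauchy–Schwarz inequality,

$$\big|s_k-|a_k|\big|\le|r_k|+2\min\{p_k,q_k\}\le\sqrt{3(r_k^2+2p_kq_k)}\le7/\omega .$$

Put $b_0=t-1$, $b_k=2s_k-1$, $T(b)=2|b|-1$ and $\delta=1/(4N)$. Since $a_k=b_{k-1}+H$,

$$|b_k-T(b_{k-1})|\le46/\omega\le\delta\qquad(k=1,\dots,m). \tag{12}$$

A *$k$-passage at $c$* is a closed parameter interval on which $b_k$ stays in $[c-\delta,c+\delta]$ and at whose two ends it takes the two values $c\pm\delta$, in either order. By continuity, there is a $0$-passage at every $c$ with $|c|\le\frac12-\delta$.

Consider a $(k-1)$-passage at $c$, where $|c|>\delta$. At its ends, $T(b_{k-1})$ takes the values $T(c)\pm2\delta$. By (12) and continuity, it therefore contains a $k$-passage at $T(c)$.

Given $c_m\in[-1,1]$ and signs $\sigma_0,\dots,\sigma_{m-1}\in\{-1,1\}$, define $c_{k-1}=\sigma_{k-1}(c_k+1)/2$, so that $T(c_{k-1})=c_k$. Call the sign vector *good* if

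$$|c_0|\le\tfrac12-\delta\qquad\text{and}\qquad|c_k|>\delta\quad(k=0,\dots,m-1).$$

If $c_m$ and the signs are chosen independently and uniformly, then each $c_k$ is uniform on $[-1,1]$. The sign vector is thus good with probability at least $\frac12-(m+1)\delta\ge\frac14$. So we can fix a value $c_m$ with at least $2^{m-2}$ good sign vectors.

Each good vector gives nested intervals $I_0\supseteq\dots\supseteq I_m$, where $I_k$ is a $k$-passage at $c_k$. On $I_m$ we have $\sigma_kb_k>0$ for all $k<m$. Hence different good vectors give disjoint $m$-passages at $c_m$.

In each of these passages, choose a parameter value with $b_m=c_m$. Between two chosen values lies an end of a passage, where $b_m\ne c_m$. Since $b_m$ is affine, no two chosen values belong to the same segment. This proves the first bound.

Finally, $\|\nabla b_m\|=2\sqrt2N$, so each passage contributes length at least $2\delta/(2\sqrt2N)\ge1/(6N^2)$. ∎

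The same arguments apply on a box.

**COROLLARY 3.3** *There are a quadratic function on $[0,1]^{2m+1}$ with a unique stationary point and a vertex from which every descent sequence needs at least $2^{m-2}$ steps to reach that point. The coefficients are integers bounded by a polynomial in $m$.*

*Proof* Take (4) with $H=0$, in the variables $t/2,p_k,q_k\in[0,1]$. At a stationary point, (6) holds with nonnegative $\alpha_i$, which are now scaled multipliers of the upper bounds. Since $|a_1|\le1$, the proofs of (9) and (10) give $|a_k|\le1$ for all $k$.

Suppose that $r_{k+1}=0$. By (6), a positive multiplier of $p_k$ or $q_k$ would make that variable smaller than $1$, contradicting complementarity. So $p_k=a_k^+$, $q_k=(-a_k)^+$ and $r_k=0$. By induction this holds for all $k$. Then (5) forces $t=2$, which determines the point.

The vertex with $q_1=p_2=\dots=p_m=1$ and all other variables zero has $F=4$. A quadratic $\varphi$ of one variable satisfies

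$$\varphi(\theta)=(1-\theta^2)\varphi(0)+\theta(1-\theta)\varphi'(0)+\theta^2\varphi(1). \tag{13}$$

So all segments of a descent sequence from this vertex lie in $\{F\le4\}$. The segment count in Theorem 3.2 uses no constraint other than nonnegativity, and therefore applies. ∎

### 3.3. Initial Points

Our lower bounds hold for all initial points in

$$S=\{x\in\Omega:\ g\le1/(800N^2)\}.$$

On $\Omega$ we have $t+\sum_ks_k\le Ng$. Hence $\sum_k|r_k|\le4Ng$ and $\sum_k(r_k^2+2p_kq_k)\le17N^2g^2$. Since $\omega Ng\le\frac14$ on $S$,

$$t\le\tfrac12\quad\text{and}\quad F\le\tfrac{17}{16}+\tfrac12+9<11\qquad\text{on }S. \tag{14}$$

The set $S$ contains the following points.

(i) It contains the vertices $e^i$ with $i\ge2m+3$, where $F=9$. At every other vertex some $|r_k|$ is at least $1$, so $F\ge\omega^2$.

(ii) It contains the barycenter if $n\ge1600N^3$, because $g(e/n)=(2m+2)/n$.

(iii) By Markov's inequality, it contains a uniformly random point of $\Omega$ with probability at least $1-1600N^3/n$.

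## 4. Lower Bounds for QEiCP

Put

$$\tau=2\sum_{i,j}|M_{ij}|,\qquad K=4^{m+5}\tau,\qquad\epsilon_0=\frac{1}{2^{m+5}\tau}.$$

Then $2\omega^2\le\tau=O(n^2m^4)$, $2\|M\|\le\tau$, and $F\le\tau/2$ on $\Omega$. Both problems below have $-A,C\in SC$, so (1) holds and $\bar\lambda(x)<0<\lambda(x)$.

### 4.1. Case of $B=0$ and $C\in SC$

Consider

$$A=-ee^T,\qquad B=0,\qquad C=M+ee^T . \tag{15}$$

The entries are integers of size $O(m^4)$, and $\lambda(x)=-\bar\lambda(x)=\sqrt{1+F(x)}$. So the second program of [7, Theorem 2.1(ii)], which maximizes $\bar\lambda$, coincides with NLP.

**THEOREM 4.1** *The only solutions of QEiCP (15) are $(1,x^*)$ and $(-1,x^*)$.*

*Proof* On $\Omega$ we have $Q(\lambda)x=Mx-(\lambda^2-1)e$. Hence $(\lambda,x)$ is a solution if and only if $x$ is stationary for $F$ and $\lambda^2=1+F(x)$. Now apply Theorem 3.1. ∎

### 4.2. Case of $A=-I$ and $C\in PD$

Consider

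$$A=-I,\qquad B=K(M-\tau ee^T),\qquad C=I+K\tau ee^T . \tag{16}$$

The entries are integers with $O(m+\log n)$ bits, and both NLP and QFP apply. We have

$$Q(\lambda)=\lambda KM+(1-\lambda)K\tau ee^T+(1-\lambda^2)I . \tag{17}$$

For $\lambda=\lambda(x)$ this gives $F(x)=(1-1/\lambda)\big(\tau+(\lambda+1)\|x\|^2/K\big)$. Since $0\le F\le\tau/2$, it follows that

$$1\le\lambda(x)\le2,\qquad\tau\Big(1-\frac1{\lambda(x)}\Big)\le F(x)\le(\tau+1)\Big(1-\frac1{\lambda(x)}\Big). \tag{18}$$

Note that $|b_{ii}|=K(\tau-F(e^i))$. So the vertex rule of [7] selects a point of $S$. For both (15) and (16), the vertices with the least value of $\lambda$ also lie in $S$.

**THEOREM 4.2** *The only solution of QEiCP (16) with a positive eigenvalue is $(1,x^*)$.*

*Proof* We have $Q(1)=KM$, and $x^*$ minimizes $F$ with value $0$. So $(1,x^*)$ is a solution.

Let $(\lambda,x)$ be any solution with $\lambda>0$. Then $\lambda=\lambda(x)$ and $-Q(\lambda)x\in N_\Omega(x)$. By (17) and (18),

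$$\chi(x)\le\frac{2(\lambda+1)(1-1/\lambda)}K\le\frac{6F(x)}{K\tau}\le\frac6K\min\{F(x),1\}.$$

Since $6\cdot2^m<K$, Theorem 3.1 gives $F(x)=0$. Hence $x=x^*$ and $\lambda=1$. ∎

### 4.3. Number of Iterations

**THEOREM 4.3** *Consider NLP for (15), NLP for (16), or QFP for (16). Let a descent sequence start at $x_0\in S$, with $\|y_0\|\le1$ in the case of QFP. If its $k$-th point is $\epsilon_0$-stationary, then*

$$k\ge2^{m-2}.$$

*If the sequence also has sufficient decrease $\gamma$, then*

$$k\ge\frac{\gamma\,4^m}{1728\,N^4}.$$

*Proof* Let $\mathcal L=\{z\in X:h(z)\le h(z_0)\}$. We first show that every point of $\mathcal L$ satisfies

$$F(x)\le16,\qquad\nabla_xh=a(2Mx+v)+\beta e,\qquad a\ge\frac1{3\tau},\qquad\|v\|\le2^{-m-3}, \tag{19}$$

for suitable $a,\beta\in\mathbb R$ and $v\in\mathbb R^n$.

(a) *NLP for (15).* By (14), $F\le11$ on $\mathcal L$. By (3), we may take $a=1/(2\lambda(x))$ and $v=0$.

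(b) *NLP for (16).* By (14) and (18), $F\le11(\tau+1)/\tau$ on $\mathcal L$. By (3) and (17), we may take $a=\lambda K/D(x)$ and $v=2(1/\lambda-\lambda)x/K$. Here $D(x)=2\lambda\|x\|^2+K(\tau-F)\le3K\tau$ and $\|v\|\le3/K$.

(c) *QFP for (16).* We have

$$f(x,y)=\frac{K(\tau-F(x))+2x^Ty}{E},\qquad E=K\tau+\|x\|^2+\|y\|^2 .$$

With $\lambda=\lambda(x)$, the equation $x^TQ(\lambda)x=0$ gives $(1-\lambda f)E=\|y-\lambda x\|^2$. So $f(x,y)\le1/\lambda(x)\le1$. On the other hand,

$$f(x_0,y_0)\ge\frac{K(\tau-11)}{K\tau+2}\ge1-\frac{12}\tau .$$

By (18), $F\le12(\tau+1)/\tau\le16$ on $\mathcal L$. Furthermore $f\ge\frac12$ on $\mathcal L$, so $E\le2K\tau+4\|y\|$. This yields

$$\|y\|\le\sqrt{K\tau}+4,\qquad K\tau\le E\le3K\tau . \tag{20}$$

Since $\nabla_xh=2(Bx-y+fCx)/E$, we may take $a=K/E$ and $v=2(fx-y)/K$. Then $\|v\|\le3\sqrt{\tau/K}\le2^{-m-3}$. This completes the proof of (19).

Now let $x$ be the $\Omega$-component of an $\epsilon_0$-stationary point of $\mathcal L$, and let $\hat x=P_\Omega(x-\nabla_xh)$. Then $\|x-\hat x\|\le\epsilon_0$ and $x-\hat x-\nabla_xh\in N_\Omega(\hat x)$. The cone $N_\Omega(\hat x)$ contains all multiples of $e$, so (19) gives

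$$\chi(\hat x)\le\Big(2\|M\|+\frac1a\Big)\epsilon_0+\|v\|\le4\tau\epsilon_0+2^{-m-3}=2^{-m-2}.$$

By Theorem 3.1, $F(\hat x)\le\frac1{16}$. Hence $t(\hat x)\ge\frac74$ and $t(x)\ge\frac74-N\epsilon_0>\frac32$.

By Lemma 2.1, all segments of the descent sequence lie in $\mathcal L$. In view of (14) and (19), Theorem 3.2 applies to the polygon $x_0,\dots,x_k$. So $k\ge2^{m-2}$.

In all three cases, $h$ varies by at most $3$ on $\mathcal L$. Under (2), the Cauchy–Schwarz inequality gives

$$\Big(\frac{2^m}{24N^2}\Big)^2\le k\sum_{j<k}\|z_{j+1}-z_j\|^2\le\frac{3k}\gamma ,$$

which is the second bound. ∎

For (15), the eigenvalue estimate also stays poor. If $k<2^{m-2}$, then $t(x_k)<\frac32$. So $F(x_k)>\frac14$ and $\lambda(x_k)>1.1$, while the eigenvalue is $1$. By (13), the first bound of the theorem extends for (15) to nonmonotone methods that use descent directions and never exceed the initial value.

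Some restriction on the initial point is necessary when the directions are arbitrary. In (15), if $x_i^*>0$ then $(Mx^*)_i=0$, and the move from $e^i$ to $x^*$ is a descent step. For QFP, the theorem covers the choice $y_0=0$ made in [7] with the barycenter. It does not cover the choice $y_0=|b_{ii}|e^i$ made there with a vertex.

### 4.4. The Projected-Gradient Algorithm

The SPG algorithm takes $z_{j+1}=z_j+\delta_jd_j$, where $d_j=P_X(z_j-\eta_j\nabla h(z_j))-z_j$ and $\delta_j\in(0,1]$.

**COROLLARY 4.4** *Under the hypotheses of Theorem 4.3, let $0<\eta_j\le\eta_{\max}$. With the Armijo criterion with constant $\beta$, the SPG algorithm needs at least*

$$\frac{\beta}{\eta_{\max}}\cdot\frac{4^m}{1728\,N^4}$$

*iterations to reach an $\epsilon_0$-stationary point. For QFP with the exact line-search on $[0,1]$ of [7], the same holds with $\beta=\frac16$.*

*Proof* Let $u=z_{j+1}-z_j$. The projection inequality and $\delta_j\le1$ give $-\nabla h(z_j)^Tu\ge\|u\|^2/\eta_{\max}$. So the Armijo criterion $h(z_j)-h(z_{j+1})\ge-\beta\nabla h(z_j)^Tu$ implies (2) with $\gamma=\beta/\eta_{\max}$.

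For QFP, let $E(\cdot,\cdot)$ be the bilinear form of the denominator of $f$, and write $z=z_j$ and $z'=z_{j+1}$. Since $h$ is a quotient of quadratic forms,

$$E(z,z)\nabla h(z)^Tu+E(z',z')\nabla h(z')^Tu=2E(z,z')\big(h(z')-h(z)\big).$$

The exact line-search gives $\nabla h(z')^Tu\le0$. By (20) and the Cauchy–Schwarz inequality, $E(z,z')\le3E(z,z)$. Hence the Armijo criterion holds with $\beta=\frac16$. ∎

### 4.5. Precision of Computed Solutions

In [7], a computed pair is judged by the gap $x^Tw$ and the smallest component of $w$. Problem (15) shows that these tests can be misleading even for integer data of polynomial size.

**THEOREM 4.5** *For QEiCP (15), there are $\lambda>1.6$ and $x\in\Omega$ such that $w=Q(\lambda)x$ satisfies $x^Tw=0$ and $w\ge-6N2^{-m}e$.*

*Proof* Put $r_k=-4(-\frac12)^{k-1}/(3\omega^2+4)$ for $k=1,\dots,m$. Define $x\in\Omega$ by

$$H=0,\qquad t=(2-4r_1)/3,\qquad p_k=0,\qquad q_k=(1+r_k)/3 .$$

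Substitution shows that the numbers $r_k$ are the residuals of $x$, and that $\rho=-\omega^2r_1>1.3$. So $\lambda=\lambda(x)>1.6$ and $x^Tw=0$.

By (5), the derivatives of $F$ in $H$ and in all $p_k$ are positive, and those in $t,q_1,\dots,q_{m-1}$ vanish. Also $|\partial F/\partial x_{2m+1}|=2N\omega^2|r_m|\le6N2^{-m}$. The result follows from $2w=\nabla F-(x^T\nabla F)e$. ∎

For $m=60$ and $n=123$, this pair has zero gap and $w\ge-10^{-15}e$. Yet the only eigenvalues are $\pm1$.

## 5. Upper Bounds for QEiCP

We now consider NLP for an arbitrary symmetric QEiCP with $n\ge2$, $-A\in SC$ and (1). The sequences constructed here may contain steps that leave the value unchanged. They show that Theorem 4.3 is sharp and are not proposed as practical algorithms.

**LEMMA 5.1** *Let $x$ lie in the relative interior of a face $\Phi$ of $\Omega$. Then one descent step leads from $x$ either to a proper face of $\Phi$ or to a minimizer of $\lambda$ on $\Phi$.*

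*Proof* We use Lemma 2.1(i) and its notation. Suppose that some $d\ne0$ parallel to $\Phi$ has $\langle d,d\rangle\le0$. Choose its sign so that $\langle x,d\rangle\le0$. Then the move along $d$ to the relative boundary of $\Phi$ is a descent step.

Otherwise, let $x'$ minimize $\lambda$ on $\Phi$. Then $\langle x',x'\rangle\le0$ and $2\langle x,x'\rangle=\langle x',x'\rangle-\langle x'-x,x'-x\rangle\le0$. ∎

The next lemma turns a chain of points, which need not be a descent sequence, into one. The idea is to follow the chain while staying on the initial level surface.

**LEMMA 5.2** *Let $u_0,\dots,u_k\in\Omega$, $\mu=\lambda(u_0)$ and $\langle u,v\rangle=u^TQ(\mu)v$. Assume that $\lambda(u_j)\le\mu$ and $\langle u_{j-1},u_j\rangle\le0$ for $j=1,\dots,k$. Then at most $k$ descent steps lead from $u_0$ either to $u_k$ or to a point $v$ on an edge of $\Omega$ with $\lambda(v)<\mu$.*

*Proof* Suppose that the second alternative fails. Let $Z_j$ be the set of points of value $\mu$ that can be reached in at most $j$ steps. Clearly $u_0\in Z_0$. Assume that $j<k$ and $u_j\in\operatorname{conv}Z_j$, and put

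$$V=\{z\in\Omega:\langle u_j,z\rangle\le0\}.$$

Each $z\in V$ satisfies $\langle z',z\rangle\le0$ for some $z'\in Z_j$. By Lemma 2.1(i), every $z\in V$ with $\langle z,z\rangle\le0$ can therefore be reached in at most $j+1$ steps, and has $\lambda(z)\le\mu$. This applies in particular to $u_{j+1}$. It remains to show that $u_{j+1}\in\operatorname{conv}Z_{j+1}$.

The vertices $v_i$ of the polytope $V$ lie on edges of $\Omega$. They satisfy $\langle v_i,v_i\rangle\ge0$, since otherwise the second alternative would hold. So there are points

$$z_i=u_{j+1}+\theta_i(v_i-u_{j+1})\in V,\qquad\theta_i\in[0,1],$$

with $\langle z_i,z_i\rangle=0$. By the previous paragraph, they belong to $Z_{j+1}$. If some $\theta_i=0$, we are done. Otherwise, write $u_{j+1}=\sum_i\pi_iv_i$ as a convex combination. Then $\sum_i(\pi_i/\theta_i)(z_i-u_{j+1})=0$, so $u_{j+1}$ is a convex combination of the $z_i$. ∎

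Let $\kappa=\min_\Omega D$. Let $L>0$ be a Lipschitz constant of $\nabla\lambda$ on $\Omega$, chosen so large that $\|Q(\mu)\|\le\kappa L$ for all $\mu\in\lambda(\Omega)$.

**THEOREM 5.3** *Let $x_0\in\Omega$, $\epsilon>0$ and $\Delta=\lambda(x_0)-\min_\Omega\lambda$. There are descent sequences from $x_0$ that reach*

*(i) a solution of the QEiCP in at most $(n+1)2^n$ steps;*

*(ii) an $\epsilon$-stationary point in at most $8L\Delta/\epsilon^2+1$ steps, with sufficient decrease $L/2$;*

*(iii) an $\epsilon$-stationary point in at most $n^2\big(\sqrt{8L\Delta}/\epsilon+2\big)$ steps.*

*Proof* (i) By Lemma 5.1, at most $n$ steps lead to a minimizer of $\lambda$ on some face. If this point is stationary on $\Omega$, it solves the QEiCP by (3). Otherwise, one further step decreases $\lambda$ strictly, and we repeat. No face can end two rounds.

(ii) This is the classical estimate for the step $x'=P_\Omega(x-\nabla\lambda(x)/L)$, which satisfies

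$$\lambda(x)-\lambda(x')\ge\tfrac L2\|x'-x\|^2,\qquad\operatorname{dist}(0,\nabla\lambda(x')+N_\Omega(x'))\le2L\|x'-x\| .$$

Either $x'$ is $\epsilon$-stationary, or the value falls by at least $\epsilon^2/(8L)$.

(iii) Put $u_0=x_0$ and $\mu=\lambda(x_0)$. Obtain $u_1$ by the step in (ii), so that $\langle u_0,u_1\rangle\le0$. For $j\ge1$, as long as $u_j$ is not $\epsilon$-stationary, put

$$\Delta_j=\mu-\lambda(u_j),\qquad\ell_j=\sqrt{2\Delta_j/L}.$$

Following Ekeland's device [5], let $u_{j+1}$ minimize $\lambda(u)+\epsilon\|u-u_j\|$ subject to $u\in\Omega$ and $\|u-u_j\|\le\ell_j$. Then $\lambda(u_{j+1})\le\lambda(u_j)$.

If $\|u_{j+1}-u_j\|<\ell_j$, the optimality condition shows that $u_{j+1}$ is $\epsilon$-stationary. Otherwise $\Delta_{j+1}\ge\Delta_j+\epsilon\ell_j$. By induction, $\Delta_j\ge j^2\epsilon^2/(8L)$ as long as the process continues. So it stops at an $\epsilon$-stationary point $u_k$ with $k\le\sqrt{8L\Delta}/\epsilon+1$.

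If $u\in\Omega$ and $\lambda(u)\le\mu$, then

$$-\langle u,u\rangle=|u^TAu|\,(\mu-\lambda(u))(\mu-\bar\lambda(u))\ge\kappa(\mu-\lambda(u)).$$

For $j\ge1$ and $d=u_{j+1}-u_j$, it follows that

$$2\langle u_j,u_{j+1}\rangle=\langle u_j,u_j\rangle+\langle u_{j+1},u_{j+1}\rangle-\langle d,d\rangle\le-2\kappa\Delta_j+\kappa L\ell_j^2=0 .$$

Hence Lemma 5.2 applies. In its first alternative we are done. In the second, Lemma 5.1 supplies one more step, to a vertex of $\Omega$ or to a minimizer of $\lambda$ on an edge, with value smaller than $\mu$. We then restart the construction from that point. Such points have at most $n(n+1)/2$ distinct values, so there are at most $n(n+1)/2+1\le n^2$ rounds. ∎

For (15) with $n=2m+3$, the numbers $n$, $\tau$ and $L$ can be bounded by a polynomial in $m$. Also $\Delta\le3$ on $S$, and $m=\Theta(\log(1/\epsilon_0))$. So the two bounds of Theorem 4.3 match (iii) and (ii), respectively, up to powers of $\log(1/\epsilon_0)$.

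## 6. Conclusions

We have shown that no choice of descent directions and stepsizes solves NLP in a polynomial number of iterations from the usual initial points, even when the positive eigenvalue and its eigenvector are unique. The same holds for QFP when $\|y_0\|\le1$. For NLP, the shortest descent sequence to a solution has $2^{\Theta(n)}$ steps in the worst case. Its dependence on the tolerance is $\epsilon^{-1}$ in general and $\epsilon^{-2}$ under sufficient decrease, up to factors polynomial in $n$, $L$ and $\Delta$.

These results concern descent on the two programs. They do not apply to enumerative methods or to methods based on other merit functions. The exact base of the exponential lies between $\sqrt2$ and $2$ and remains open. It would also be interesting to know whether the same exponents of $\epsilon$ occur for $A=-I$ with polynomially bounded integer data, since (16) uses exponentially large entries.

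## References

[1] E. Bach, Y. Disser, S. Huiberts, and N. Mosis, *An unconditional lower bound for the active-set method in almost-linear programming*, arXiv:2507.16648.

[2] E. Birgin, J. Martínez, and M. Raydan, *Nonmonotone spectral projected gradient methods on convex sets*, SIAM Journal on Optimization 10 (2000), pp. 1196–1211.

[3] C. Cartis, N.I.M. Gould, and Ph.L. Toint, *On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems*, SIAM Journal on Optimization 20 (2010), pp. 2833–2852.

[4] Y. Disser and N. Mosis, *An unconditional lower bound for the active-set method on the hypercube*, arXiv:2502.18019.

[5] I. Ekeland, *On the variational principle*, Journal of Mathematical Analysis and Applications 47 (1974), pp. 324–353.

[6] J. Fearnley, P.W. Goldberg, A. Hollender, and R. Savani, *The complexity of computing KKT solutions of quadratic programs*, arXiv:2311.13738.

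[7] L.M. Fernandes, J.J. Júdice, M. Fukushima, and A. Iusem, *On the symmetric quadratic eigenvalue complementarity problem*, Optimization Methods and Software 29 (2014), pp. 751–770.

[8] A. Ghosh and A. Hollender, *The complexity of symmetric bimatrix games with common payoffs*, arXiv:2410.08031.

[9] M. Gürbüzbalaban and M.L. Overton, *On Nesterov's nonsmooth Chebyshev–Rosenbrock functions*, Nonlinear Analysis 75 (2012), pp. 1282–1289.

[10] F. Jarre, *On Nesterov's smooth Chebyshev–Rosenbrock function*, Optimization Methods and Software 28 (2013), pp. 478–484.

[11] J. Júdice, M. Raydan, S. Rosa, and S. Santos, *On the solution of the symmetric eigenvalue complementarity problem by the spectral projected gradient algorithm*, Numerical Algorithms 47 (2008), pp. 391–407.

[12] Y.S. Niu, *An accelerated DC programming approach with exact line search for the symmetric eigenvalue complementarity problem*, arXiv:2301.09098.

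[13] A. Seeger, *Quadratic eigenvalue problems under conic constraints*, SIAM Journal on Matrix Analysis and Applications 32 (2011), pp. 700–721.
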